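# A Short Convergence Proof for a Smoothing Projected Newton-Type Algorithm in Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi, Ling, Tong and Zhou proved that their smoothing projected Newton-type algorithm for semi-infinite programming converges superlinearly whenever one accumulation point is a BD-regular solution of the smoothed KKT system. We give a short, self-contained proof for the same algorithm under the same assumptions. It needs neither a calculus of generalized Jacobians nor any estimate of the weight with which the algorithm mixes its gradient and Newton directions. We also prove that every accumulation point is the limit of a subsequence along which the stopping residual tends to zero, and that it is stationary if its smoothing parameter is positive. An example shows that stationarity can fail when this parameter is zero.

**Key Words:** Semi-infinite programming, constrained equations, smoothing method, projected Newton method, superlinear convergence.

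## 1 Introduction

Let $f:R^n\to R$ and $g:R^n\times R^m\to R$ be of class $C^2$, and let $V=\prod_{j=1}^m[a_j,b_j]$ with $a_j<b_j$. The associated semi-infinite programming (SIP) problem is

$$\min f(x)\quad\text{s.t.}\quad g(x,v)\le 0\ \text{ for all } v\in V. \tag{1.1}$$

Qi, Ling, Tong and Zhou [8] write the KKT system of (1.1), with a fixed number $p$ of active indices $v^1,\dots,v^p$, as a constrained equation. Its unknown is $w=(t,x,u,v^1,\dots,v^p,y)\in R^N$, where $N=n+p+mp+2$. Here $t$ is a smoothing parameter, $u\in R^p$ is a multiplier and $y$ is a slack variable. The equation is

$$\Phi(w)=0,\qquad w\in W:=\{w:\ u\ge0,\ y\ge0\}, \tag{1.2}$$

where

$$\Phi(w)=\begin{pmatrix} t\\ \nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,v^i)\\ \big(g(x,v^i)\big)_{i=1}^p\\ \bar G(t,x)+y\\ \big(\bar\phi(t,x,v^i)\big)_{i=1}^p\end{pmatrix},\qquad \bar G(t,x)=\int_V\frac{g(x,v)+\sqrt{g(x,v)^2+4t^2}}{2}\,dv,$$

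and, with $q=v+\nabla_vg(x,v)$ and $j=1,\dots,m$,

$$\bar\phi_j(t,x,v)=v_j-\frac{a_j+\sqrt{(a_j-q_j)^2+4t^2}}{2}-\frac{b_j-\sqrt{(b_j-q_j)^2+4t^2}}{2}.$$

The algorithm of [8] decreases $\Psi=\frac12\|\Phi\|^2$ over $W$. It treats $t$ as a variable, following Qi, Sun and Zhou [10]. Its direction is a convex combination of projected gradient and projected Newton steps, a device due to Sun, Womersley and Qi [11]. Related methods for SIP appear in [5, 7].

The main theorem of [8] is its Theorem 4.3. (We use the numbering of the preprint of August 10, 2006.) It states that if an accumulation point of the iterates is a BD-regular solution of (1.2), then the whole sequence converges to that point superlinearly. The proof has two substantial ingredients. One is the semismoothness of $\Phi$. This comes from a general theorem on integral functions, which rests on [9], on Clarke's theorem about generalized gradients of integrals, and on an upper semicontinuity argument. The other is a chain of asymptotic expansions showing that the weight of the gradient step tends to zero. The last link of that chain, Lemma 4.4 of [8], is left to the method of [11, Theorem 3.2].

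We prove the theorem, as Theorem 4.2 below, without either ingredient.

- Every square root in $\Phi$ is the Euclidean norm of a $C^1$ map. One inequality between unit vectors therefore gives the only linearization estimate that is needed.
- The weight is chosen to minimize the residual of the linearized equation. Near a BD-regular solution, this residual is comparable, up to a negligible error, to the distance from the trial point to the solution. So the combined step inherits the accuracy of the projected Newton step, *whatever the weight is*.

Judging a step by its linear residual is the viewpoint of inexact Newton methods [3, 6]. Basing a nonsmooth Newton analysis directly on a linearization estimate goes back to Kummer [4]. Dominated convergence is the usual way to pass such estimates through an integral; see [8, Proposition 2.1] and [2, Chapter 14]. Our argument that the unit step is accepted is the one in [8].

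The paper [8] also asserts, in its Theorem 4.1, that every accumulation point is stationary for $\Psi$ on $W$, and refers to [11] for the method of proof. We prove this for accumulation points with $t>0$. For those with $t=0$, we prove that the algorithm's stopping residual tends to zero along a subsequence converging to the point. Stationarity itself can fail there. This does not affect the main theorem.

Section 2 contains the linearization estimate, and Section 3 recalls the algorithm and checks that it is well defined. Section 4 proves the two convergence theorems. The counterexample is in Section 5, and Section 6 concludes. A reader interested only in superlinear convergence needs Lemma 2.1, Proposition 3.1(i) and Theorem 4.2.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The orthogonal projection onto $W$, which is nonexpansive, is written $\Pi_W$. The set $\partial_B\Phi(w^*)$ consists of all limits of Jacobians $\Phi'(w)$ as $w\to w^*$ through points of differentiability. The map $\Phi$ is *BD-regular* at $w^*$ if all these limits are nonsingular.

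## 2 Preliminaries

**Lemma 2.1** *The map $\Phi$ is locally Lipschitz on $R^N$ and is $C^1$ on $\{t\neq0\}$. For every $w^*\in R^N$,*

$$\Phi(w)-\Phi(w^*)-\Phi'(w)(w-w^*)=o(\|w-w^*\|)\qquad\text{as } w\to w^*,\ t\ne0. \tag{2.1}$$

**Proof.** Each component of $\Phi$ is a linear combination of $C^1$ functions, for which the claims are clear, and functions of the form

$$\theta(w)=\int_V\|c(w,v)\|\,dv,\qquad c(w,v)=\big(2t,\ h(w,v)\big)\in R^2,$$

with $h$ and $\nabla_wh$ jointly continuous. (For the square roots in $\bar\phi$, take $h$ independent of the integration variable and divide by the volume of $V$.) Since $V$ is compact, $\theta$ is locally Lipschitz. It is $C^1$ where $t\ne0$, because $c\neq0$ there.

Put $e=w-w^*$, $c=c(w,v)$, $c^*=c(w^*,v)$ and $\nu=c/\|c\|$. Uniformly in $v$, we have $\|c-c^*\|\le L\|e\|$ for some $L$, and $c_w'(w,v)e=c-c^*+o(\|e\|)$. Since $\theta'(w)e=\int_V\nu^Tc'_w(w,v)e\,dv$ and $\nu^Tc=\|c\|$,

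$$\theta(w^*)-\theta(w)+\theta'(w)e=\int_V\big(\|c^*\|-\nu^Tc^*\big)\,dv+o(\|e\|). \tag{2.2}$$

The integrand vanishes where $c^*=0$. Elsewhere put $\nu^*=c^*/\|c^*\|$. The Cauchy–Schwarz inequality gives $(\nu^*-\nu)^Tc\le0$, so

$$0\le\|c^*\|-\nu^Tc^*=(\nu^*-\nu)^Tc^*\le(\nu^*-\nu)^T(c^*-c)\le L\|e\|\,\|\nu^*-\nu\|. \tag{2.3}$$

On $\{v:c^*\ne0\}$, the factor $\|\nu^*-\nu\|$ is at most $2$ and tends to zero pointwise as $w\to w^*$. By dominated convergence, the integral in (2.2) is $o(\|e\|)$. ∎

## 3 The Smoothing Projected Newton-Type Algorithm

The following is Algorithm 3.1 of [8], whose vector $\bar d_G^k(1)$ we call $r^k$. Within iteration $k$ we write $w=w^k$ and $J=\Phi'(w)$. The symbols $\Phi$, $\Psi$ and $\nabla\Psi=J^T\Phi$, when no argument is shown, are evaluated at $w$.

**Algorithm 3.1**

**Step 0.** Fix $\eta,\rho,\sigma\in(0,1)$, $p_1>0$, $p_2>2$, and $\alpha,\bar t>0$ with $\alpha\bar t<1$. Put $\bar w=(\bar t,0,\dots,0)$. Take $w^0\in W$ with $t_0=\bar t$, and set $k=0$.

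**Step 1.** Reading a quotient with zero denominator as $+\infty$, put

$$\gamma_k=\min\Big\{1,\ \frac{t_k}{|\nabla_t\Psi|},\ \frac{\eta\|\Phi\|}{\|\nabla\Psi\|},\ \frac{\eta\Psi}{\|\nabla\Psi\|^2}\Big\},\qquad r^k=\Pi_W(w-\gamma_k\nabla\Psi)-w. \tag{3.1}$$

Stop if $r^k=0$. Otherwise put $\beta_k=\alpha\min\{1,\|r^0\|^2,\dots,\|r^k\|^2\}$.

**Step 2.** Put $d_G=-\gamma_k\nabla\Psi+\beta_k\bar w$, and let $d_N$ solve

$$\Phi+Jd_N=\beta_k\bar w. \tag{3.2}$$

Use $d_N=d_G$ instead if (3.2) is unsolvable, or if the solution found violates

$$-\nabla\Psi^Td_N\ge p_1\|d_N\|^{p_2}. \tag{3.3}$$

**Step 3.** For $\lambda\in(0,1]$, put

$$\tilde d_G(\lambda)=\Pi_W(w+\lambda d_G)-w,\qquad \tilde d_N(\lambda)=\Pi_W(w+\lambda d_N)-w,$$

and let $\bar d(\lambda)$ minimize $\|\Phi+Jd\|$ over the segment joining these two vectors. Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with

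$$\Psi(w+\bar d(\lambda))\le\Psi+\sigma\nabla\Psi^T\tilde d_G(\lambda). \tag{3.4}$$

Put $w^{k+1}=w+\bar d(\lambda_k)$, increase $k$ by one, and return to Step 1.

While $w$ stays in a bounded set, $\nabla\Psi$ is bounded because $\Phi$ is locally Lipschitz. Hence $d_G$ is bounded, and by (3.3) so is $d_N$. Thus, with $M$ depending only on that set,

$$\|\tilde d_G(\lambda)\|\le M\lambda,\qquad\|\bar d(\lambda)\|\le M\lambda. \tag{3.5}$$

The next proposition shows, by induction on $k$, that the algorithm is well defined and keeps $w^k\in W$ and $t_k>0$. It corresponds to Propositions 3.3 and 4.1 and Theorem 3.1 of [8].

**Proposition 3.1** *Suppose that iteration $k$ starts with $w^k\in W$ and $t_k>0$, and that $r^k\ne0$. Let $\lambda\in(0,1]$.*

*(i) The point $w^k+\bar d(\lambda)$ lies in $W$, and its $t$-component exceeds $(1-\lambda)t_k$.*

*(ii) $\nabla\Psi^T\tilde d_G(\lambda)\le-(1-\alpha\bar t)\lambda\|r^k\|^2$.*

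*(iii) For every compact $B\subset\{t>0\}$ and every $\delta>0$, there is $\lambda'\in(0,1]$, independent of $k$, such that (3.4) holds whenever $w^k\in B$, $\|r^k\|\ge\delta$ and $\lambda\le\lambda'$.*

**Proof.** (i) The point is a convex combination of two points of $W$. By (3.1) and the first row of (3.2), the $t$-components of $d_G$ and $d_N$ are at least $-t_k+\beta_k\bar t>-t_k$. The projection does not change $t$.

(ii) We have $\tilde d_G(\lambda)=s+\lambda\beta_k\bar w$, where $s=\Pi_W(w-\lambda\gamma_k\nabla\Psi)-w$. Since $W$ is a product of lines and half-lines, each coordinate satisfies

$$s_i\nabla_i\Psi\le0,\qquad |s_i|\ge\lambda|r_i^k|,\qquad \gamma_k|\nabla_i\Psi|\ge|r^k_i|.$$

Hence $\nabla\Psi^Ts\le-\lambda\|r^k\|^2/\gamma_k$. Moreover, $\beta_k\le\alpha\|r^k\|$ and $\gamma_k|\nabla_t\Psi|\le\|r^k\|$, so $\beta_k\nabla\Psi^T\bar w\le\alpha\bar t\|r^k\|^2/\gamma_k$. Combine these bounds and use $\gamma_k\le1$.

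(iii) The Jacobian $\Phi'$ is uniformly continuous near $B$. By (3.5) and the choice of $\bar d(\lambda)$, uniformly for $w^k\in B$,

$$\begin{aligned}\Psi(w+\bar d(\lambda))&=\tfrac12\|\Phi+J\bar d(\lambda)\|^2+o(\lambda)\\&\le\tfrac12\|\Phi+J\tilde d_G(\lambda)\|^2+o(\lambda)=\Psi+\nabla\Psi^T\tilde d_G(\lambda)+o(\lambda).\end{aligned}$$

By (ii), (3.4) holds once the last error term is at most $(1-\sigma)(1-\alpha\bar t)\delta^2\lambda$. ∎

## 4 Convergence Analysis

Let $\{w^k\}$ be an infinite sequence generated by Algorithm 3.1. We treat global convergence first and the local rate second. The two proofs are independent.

As in [8], a point $w\in W$ is *stationary* if $\Pi_W(w-\gamma\nabla\Psi(w))=w$ for a constant $\gamma>0$.

**Theorem 4.1** *For every accumulation point $w^*$ of $\{w^k\}$, there is a subsequence along which $w^k\to w^*$ and $r^k\to0$. If $t^*>0$, then $w^*$ is stationary.*

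**Proof.** Suppose there is no such subsequence. Then there is $\delta>0$ such that $\|r^k\|\ge\delta$ for all large $k$ with $\|w^k-w^*\|\le\delta$. For these $k$, (3.4), (3.5) and Proposition 3.1(ii) give

$$\Psi(w^k)-\Psi(w^{k+1})\ge\sigma(1-\alpha\bar t)\delta^2\lambda_k,\qquad\|w^{k+1}-w^k\|\le M\lambda_k.$$

The values $\Psi(w^k)$ are decreasing and nonnegative, so these $\lambda_k$ have a finite sum. Take an iterate within $\delta/2$ of $w^*$, late enough that the remainder of this sum is less than $\delta/(2M)$. All later iterates then stay within $\delta$ of $w^*$. Hence $\sum_{k=0}^\infty\lambda_k<\infty$ and $w^k\to w^*$.

Since $t_{k+1}>(1-\lambda_k)t_k$ and the $\lambda_k$ are summable, $t^*>0$. Proposition 3.1(iii) now bounds $\lambda_k$ away from zero, a contradiction. This proves the first assertion.

On $\{t>0\}$, formula (3.1) defines $\gamma_k$ as a positive continuous function of $w^k$. So if $t^*>0$, we may pass to the limit in the definition of $r^k$ along the subsequence, and $w^*$ is stationary. ∎

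We now prove the main theorem, [8, Theorem 4.3]. Its hypothesis is assumption (A1) of [8].

**Theorem 4.2** *Let $w^*$ be an accumulation point of $\{w^k\}$. If $\Phi(w^*)=0$ and $\Phi$ is BD-regular at $w^*$, then $w^k\to w^*$, $\lambda_k=1$ for all large $k$, and*

$$\|w^{k+1}-w^*\|=o(\|w^k-w^*\|).$$

**Proof.** At points near $w^*$ with $t>0$, the Jacobian $J$ is bounded, since $\Phi$ is locally Lipschitz. Its smallest singular value is bounded away from zero, since otherwise some sequence of Jacobians would tend to a singular element of $\partial_B\Phi(w^*)$. Let $\kappa$ bound both $\|J\|$ and $\|J^{-1}\|$ at these points.

Consider any iterate $w=w^k$ near $w^*$, and put $\varepsilon=\|w-w^*\|$. This is positive because $t_k>0=t^*$. All estimates below are for $\varepsilon\to0$ and are uniform in $k$. By Lemma 2.1,

$$\Phi+Jd=J(w+d-w^*)+o(\varepsilon)\qquad\text{for all } d\in R^N, \tag{4.1}$$

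with an error term that does not depend on $d$. Taking $d=0$ shows that $\Psi$ lies between two positive multiples of $\varepsilon^2$. Consequently

$$\nabla\Psi=O(\varepsilon),\qquad\beta_k\le\alpha\|r^k\|^2\le\alpha\|\nabla\Psi\|^2=O(\varepsilon^2).$$

*The Newton direction is kept.* The unique solution of (3.2) satisfies $d_N=O(\varepsilon)$ and

$$-\nabla\Psi^Td_N=\Phi^T(\Phi-\beta_k\bar w)=2\Psi+O(\varepsilon^3).$$

Since $p_2>2$, (3.3) holds for small $\varepsilon$.

*The unit step is superlinear.* Using $w^*\in W$, we get

$$\begin{aligned}
\|w+\bar d(1)-w^*\|&\le\kappa\|\Phi+J\bar d(1)\|+o(\varepsilon)&&\text{by (4.1)}\\
&\le\kappa\|\Phi+J\tilde d_N(1)\|+o(\varepsilon)&&\text{by the choice of }\bar d(1)\\
&\le\kappa^2\|\Pi_W(w+d_N)-w^*\|+o(\varepsilon)&&\text{by (4.1)}\\
&\le\kappa^2\|w+d_N-w^*\|+o(\varepsilon)&&\text{by nonexpansiveness}\\
&\le\kappa^3\beta_k\bar t+o(\varepsilon)=o(\varepsilon)&&\text{by (4.1) and (3.2).}
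\end{aligned} \tag{4.2}$$

*The unit step is accepted.* For $\lambda=1$, the left side of (3.4) is $o(\varepsilon^2)$, by (4.2) and the Lipschitz continuity of $\Phi$. Since $\|\tilde d_G(1)\|\le\|d_G\|$, the right side is at least

$$\Psi-\sigma\gamma_k\|\nabla\Psi\|^2-\sigma\beta_k\bar t\,\|\nabla\Psi\|\ \ge\ (1-\sigma\eta)\Psi-O(\varepsilon^3).$$

So $\lambda_k=1$ for small $\varepsilon$.

Thus there is a ball centered at $w^*$ in which every iterate has $\lambda_k=1$ and $\|w^{k+1}-w^*\|\le\frac12\|w^k-w^*\|$. Since $w^*$ is an accumulation point, the sequence enters this ball. It then stays there and converges to $w^*$, and (4.2) gives the rate. ∎

**Remark.** Conditions for quadratic convergence are left open in [8, Section 6]. The proof above gives a sufficient one. In addition to the hypotheses of Theorem 4.2, suppose that $f$ and $g$ have locally Lipschitz second derivatives, and that $1/|g(x^*,\cdot)|$ is integrable over $\{v\in V:g(x^*,v)\ne0\}$. The remainders of the $C^1$ terms of $\Phi$ and the error term in (2.2) are then $O(\|e\|^2)$. Since $\|\nu-\nu^*\|\le2\|c-c^*\|/\|c^*\|$, the right side of (2.3) is at most $2L^2\|e\|^2/\|c^*\|$. Here $\|c^*\|=|g(x^*,v)|$ for $\bar G$, while $c^*$ is constant for each square root in $\bar\phi$. So the remainder in (2.1) is quadratic, and every $o(\varepsilon)$ in (4.2) becomes $O(\varepsilon^2)$. The integrability condition is restrictive: for $m=1$ it fails at any isolated zero of $g(x^*,\cdot)$.

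## 5 A Counterexample

We show that the condition $t^*>0$ cannot be dropped from the last assertion of Theorem 4.1. The example is degenerate, but it meets all the hypotheses of [8, Theorem 4.1].

Take $n=m=p=1$, $V=[-\frac12,\frac12]$, $f(x)=\frac14x^4+x$ and $g\equiv0$. Use the parameters of [8, Section 5], in particular $\eta=\bar t=0.9$, $\alpha=0.5$ and $\sigma=0.001$. Then

$$\Phi(t,x,u,v,y)=\big(t,\ x^3+1,\ 0,\ |t|+y,\ \bar\phi(t,x,v)\big),\qquad\bar\phi(t,x,0)=0.$$

Consider an iterate $w=(t,0,0,0,y)$ with $0<t\le0.9$ and $y\ge6$. At this point,

$$\Psi=\tfrac12\big(t^2+1+(t+y)^2\big),\qquad\nabla\Psi=(2t+y,0,0,0,t+y),\qquad\|\nabla\Psi\|^2\le6\Psi.$$

The last two entries of the minimum in (3.1) are therefore at least $0.15$, while $t/(2t+y)<0.15$. Hence $\gamma_k=t/(2t+y)$, and

$$r^k=(-t,0,0,0,-t')\ \text{ with } 0<t'<t,\qquad 0<\beta_k\bar t\le0.9t^2\le0.81t.$$

The second row of (3.2) reads $1=0$. So $d_N=d_G$, and $\bar d(1)=\tilde d_G(1)$ equals

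$$d=(\beta_k\bar t-t,\,0,\,0,\,0,\,-t').$$

Both nonzero entries of $d$ lie in $[-1,0]$, and the corresponding entries of $\nabla\Psi$ are at least $6$. Thus $\|d\|^2\le-\frac16\nabla\Psi^Td$, and

$$\Psi(w+d)-\Psi(w)\le\nabla\Psi^Td+\tfrac32\|d\|^2\le\tfrac34\nabla\Psi^Td\le\sigma\nabla\Psi^Td.$$

The unit step is accepted. The next iterate has the same form, with $0<t_{k+1}\le0.81t_k$ and $y_k-t_k<y_{k+1}<y_k$.

Start from $w^0=(0.9,0,0,0,11)$. Since $0.9/(1-0.81)<5$, induction gives $y_k>6$ for all $k$. The algorithm never stops, and $w^k\to w^*=(0,0,0,0,y^*)$ with $y^*\ge6$.

The bound $y\ge0$ is inactive at $w^*$. Yet the partial derivative $\nabla_y\Psi=|t|+y$, which is continuous everywhere, equals $y^*>0$ there. So $w^*$ is not stationary, even if $\nabla\Psi(w^*)$ is replaced by an arbitrary element of Clarke's generalized gradient. The residual $r^k$ tends to zero only because $\gamma_k$ does.

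## 6 Final Remarks

The superlinear convergence theorem of [8] reduces to inequality (2.3) and comparison (4.2). The comparison uses only that $\bar d(1)$ has a linear residual no larger than that of the projected Newton step. It therefore also holds when the residual is minimized over any larger set of feasible steps.

Global convergence is more delicate, because the safeguard in (3.1) that keeps $t_k$ positive can also make the steps summable. It would be useful to find conditions on (1.1), or a change in this safeguard, under which every accumulation point with $t^*=0$ is stationary in Clarke's sense.

## References

The finite-length argument in the proof of Theorem 4.1 is a standard one for descent methods; see, for example, [1].

[1] P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), 531-547.

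[2] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216.

[3] R.S. Dembo, S.C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), 400-408.

[4] B. Kummer, *Newton's method for non-differentiable functions*, in: J. Guddat et al., eds., Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, 114-125.

[5] C. Ling, Q. Ni, L. Qi and S.Y. Wu, *A new smoothing Newton-type algorithm for semi-infinite programming*, J. Global Optim., 47 (2010), 133-159.

[6] J.M. Martínez and L. Qi, *Inexact Newton methods for solving nonsmooth equations*, J. Comput. Appl. Math., 60 (1995), 127-145.

[7] Q. Ni, C. Ling, L. Qi and K.L. Teo, *A truncated projected Newton-type algorithm for large-scale semi-infinite programming*, SIAM J. Optim., 16 (2006), 1137-1154.

[8] L. Qi, C. Ling, X. Tong and G. Zhou, *A smoothing projected Newton-type algorithm for semi-infinite programming*, preprint, August 10, 2006; published in Comput. Optim. Appl., 42 (2009), 1-30.

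[9] L. Qi, A. Shapiro and C. Ling, *Differentiability and semismoothness properties of integral functions and their applications*, Math. Prog., 102 (2005), 223-248.

[10] L. Qi, D. Sun and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Prog., 87 (2000), 1-35.

[11] D. Sun, R.S. Womersley and H. Qi, *A feasible semismooth asymptotically Newton method for mixed complementarity problems*, Math. Prog., 94 (2002), 167-187.
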